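# How many rounds does the synchronization of orthogonal matrices over graphs require?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constants depending on the dimension $d\ge2$, the best worst-case accuracy that a distributed method can reach in least-squares synchronization over symmetric graphs. Suppose there are at most $n$ nodes, the optimal cost per edge is at most $\eta\le1$, and $T$ rounds are allowed, where $\log n\le T\le n^{1/3}$ and $n$ is large. Put $\delta=(\log n)/T$ and $\rho=\max\{\delta,\sqrt\eta\}$. The smallest achievable expected excess cost per edge has order $\delta\rho\log(2/\rho)$ for $SO(d)$, compared with $\delta$ for $O(d)$. The lower bounds cover nonlinear and randomized methods with unlimited messages and computation. The factor $\log(2/\rho)$ comes from vortices that no method can avoid, even when the measurements are exact. A matching algorithm is given in the same model.

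## 1 Introduction

This paper establishes sharp limits on the speed of distributed synchronization of orthogonal matrices. Each edge of a graph carries a measurement of a relative orientation. The nodes must choose absolute orientations that fit the measurements, and they communicate only with their neighbors. Localization in camera networks is a typical application [2].

Thunberg, Bernard and Gonçalves [1] gave a distributed method for symmetric graphs. Under nondegeneracy conditions, they proved that it converges to a solution of the spectral relaxation. Their result is asymptotic. We ask how close to the optimal cost any method can get in $T$ rounds.

The lower bounds for synchronization in [3, 4] concern statistical error and do not restrict communication. The closest work on rounds concerns discrete variables. Chang and Li [5] show that approximating maximum cut within $1-\varepsilon$ takes $\Omega(\varepsilon^{-1}\log n)$ rounds, and nearly match this by clustering. Bravyi, Kliesch, Koenig and Tang [6] bound the energy of shallow circuits with a sign symmetry on expanders. Our result for $O(d)$ is a direct combination of these ideas and is included for comparison. Those arguments charge a constant for each change of sign. They do not settle the case of rotations, where a disagreement can be spread smoothly over many edges.

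Our main result, Proposition 3, gives the optimal rate for rotations in terms of the number of nodes, the number of rounds and the noise level. The lower bound has two parts.

- For exact measurements, every method creates a defect in a constant fraction of the triangles of a subdivided high-dimensional expander, on average and at every length scale.
- For inconsistent measurements, nearby nodes must agree on the direction in which to distribute an error around a cycle. Each disagreement creates a vortex.

In particular, the optimal rate for exact rotation data is $T^{-2}$ up to logarithmic factors, which we determine. For $d\ge3$, the projected power iterates of [1] can be as slow as $T^{-1/2}$ on such data (Remark 9).

Several ingredients have known origins. That local symmetry breaking creates defects is Kibble's physical prediction [7]. The logarithmic cost of a vortex is classical [8], as is the detection of topology by local averages [9]. Walls of vortices between opposite spirals occur in helical magnets [10]. Our use of expansion over $\mathbb F_2$ is in the spirit of Gromov [11]. The algorithm combines exponential shifts [12], overlapping clusters [5], partitions of unity [13] and Gaussian rounding [14].

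Section 2 collects the tools, and Section 3 states the problem and the main result. Section 4 proves the lower bounds. Section 5 gives the matching algorithm, and Section 6 concludes.

## 2 Preliminaries

The dimension $d\ge2$ is fixed. The letters $c,C$ denote positive constants that depend at most on $d$, and $\asymp$ denotes equality up to such constants. Matrix norms are Frobenius norms, and $a_+=\max\{a,0\}$.

### 2.1 Rotations and their lifts

Let
$$S=\operatorname{diag}(-1,1,\dots,1),\qquad J=\operatorname{diag}(-1,-1,1,\dots,1),$$
and, for $d\ge3$, let $K=\operatorname{diag}(1,-1,-1,1,\dots,1)$.

The group $GL^+(d)$ of matrices with positive determinant has a connected double cover with central kernel $\{\pm1\}$. Its restriction over $SO(d)$ is $\operatorname{Spin}(d)$. Fix lifts $\tilde J,\tilde K$. In Clifford notation these are $e_1e_2$ and $e_2e_3$, so
$$\tilde J^2=-1,\qquad \tilde J\tilde K=-\tilde K\tilde J. \tag{1}$$

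Whenever we lift a matrix $y$ with negative determinant, we first replace it by $Sy$. This replacement is continuous on invertible matrices and commutes with right multiplication by $SO(d)$.

### 2.2 Expanding complexes

A $k$-cochain of a simplicial complex is an $\mathbb F_2$-valued function on its $k$-simplices. We write $|\psi|$ for its number of nonzero values. Its coboundary $\partial\psi$ assigns to each $(k+1)$-simplex the sum of $\psi$ over its faces. A cocycle is a cochain with zero coboundary.

**Lemma 1.** *There are constants $\alpha>0$ and $D$ such that, for all large $N_0$, there is a connected pure two-dimensional complex $X$ with $N\in[N_0,DN_0]$ vertices and the following properties. Each vertex lies in at most $D$ simplices and has a connected link. Moreover:*

- *(E1) every 0-cochain $t$ satisfies $|\partial t|\ge\alpha\min\{|t|,N-|t|\}$;*
- *(E2) every 1-cochain $\psi$ differs from some cocycle in at most $|\partial\psi|/\alpha$ places;*
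- *(E3) every 1-cocycle $z$ with $|z|<\alpha N$ is a coboundary.*

*Proof:* Take the 2-skeleta of the Ramanujan complexes on $PGL_4(\mathbb F_{q^e})$ from [15, Theorem 1.1], with $q$ large and fixed and $e\to\infty$. Consecutive sizes have bounded ratio. The vertex links are 1-skeleta of one fixed connected spherical building. Properties (E1)–(E3) are the cosystolic expansion of these skeleta, first proved in [16]; see [17, Corollary 1.12]. The weighted norms used there are comparable to normalized counting norms because the degrees are bounded. ∎

## 3 Problem formulation

Let $H$ be $SO(d)$ or $O(d)$. An instance consists of a connected symmetric graph $\mathcal G=(\mathcal V,\mathcal E)$ with $\mathcal V\subset\{1,\dots,n\}$, weights $a_{ij}>0$, and measurements $R_{ij}\in H$. Symmetric means that $(j,i)\in\mathcal E$ whenever $(i,j)\in\mathcal E$. The cost is the objective of problem $(P_1)$ in [1], normalized:
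$$F(R)=\frac{\sum_{(i,j)\in\mathcal E}a_{ij}\|R_{ij}-R_i^TR_j\|^2}{\sum_{(i,j)\in\mathcal E}a_{ij}},\qquad F^*=\min_{R_i\in H}F(R).$$
The measurements are *consistent* if $F^*=0$. We always have $F\le4d$.

**Definition 2.** In a *$T$-round method*, the output $R_i\in H$ is a measurable function of $i$, of a random seed shared by all nodes, and of the edges having an endpoint within distance $T$ of $i$, together with their weights and measurements. Let
$$e_H(n,T,\eta)=\inf_{T\text{-round methods}}\ \ \sup_{\text{instances with }F^*\le\eta}\big(\mathbb EF(R)-F^*\big).$$
The method may depend on $n$, $T$ and $\eta$.

This includes $T$ iterations of either algorithm in [1] with prescribed step sizes, with outputs in $O(d)$.

**Proposition 3.** *Let $n$ be sufficiently large, $\log n\le T\le n^{1/3}$ and $0\le\eta\le1$. Put $\delta=(\log n)/T$ and $\rho=\max\{\delta,\sqrt\eta\}$. Then*
$$e_{SO(d)}(n,T,\eta)\asymp\delta\rho\log\frac2\rho,\qquad e_{O(d)}(n,T,\eta)\asymp\delta.$$
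*The lower bounds hold with unit weights and bounded degrees, even if outputs in $O(d)$ are allowed. Except when $H=SO(2)$ and $\eta>\delta^2$, they also hold if all nodes know the graph in advance.*

Since $e_H$ is nonincreasing in $T$, solving for $T$ gives the following.

**Corollary 4.** *Let $H=SO(d)$, let $n$ be large, and let $\varepsilon>0$ be smaller than a suitable constant. The number of rounds necessary and sufficient to guarantee*

1. *$\mathbb EF\le\varepsilon$ for consistent measurements has order $\log n\,\sqrt{\log(1/\varepsilon)/\varepsilon}$;*
2. *$\mathbb EF\le F^*+\varepsilon\eta$ whenever $F^*\le\eta$, for $0<\eta\le1$, has order $\dfrac{\log n\,\log(2/\eta)}{\varepsilon\sqrt\eta}$,*

*provided that the stated expression is at most $n^{1/4}$.*

## 4 Lower bounds

### 4.1 The instances

Take $X$ from Lemma 1 with $N\asymp n^{1/4}$. Let $\ell$ be the power of two in $[A/\delta,2A/\delta)$, where $A$ is a large constant fixed below. Let $\Gamma$ be the 1-skeleton of $X$, with every edge given length $2\ell$. We define three graphs with unit weights and matrices $B_{ij}$ on their edges.

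**Instance I (consistent rotations).** Cut each triangle of $X$ into three quadrilaterals by joining its barycenter to its edge midpoints. Regard each quadrilateral as an $\ell\times\ell$ array of unit cells, and call the resulting complex $Y_1$. The nodes are the cells, and two cells are adjacent if they share a side. All $B_{ij}=I$. A cell is *owned* by the vertex of $X$ in its quadrilateral.

**Instance II (inconsistent rotations).** Let $m\le\ell$ be a power of two, chosen in Section 4.2.3. The nodes are the unit cells of $\Gamma\times(\mathbb R/m\mathbb Z)$, adjacent if they share a side. Put $B_{ij}=J$ if this side lies in $\Gamma\times\{0\}$, and $B_{ij}=I$ otherwise. A cell is owned by the vertex of $X$ nearest to its projection on $\Gamma$.

**Instance III (consistent orthogonal matrices).** Divide $\Gamma$ into unit edges and put $B_{ij}=I$. Each node is owned by one fixed nearest vertex of $X$.

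These graphs have bounded degree and at most $CN\ell^2\le n$ nodes for large $n$.

Draw independent Haar-distributed frames $g_i$, from $SO(d)$ in Instances I and II and from $O(d)$ in Instance III. Set $R_{ij}=g_i^TB_{ij}g_j$. It suffices to bound the average excess cost over these instances for each fixed seed. We therefore take the method to be deterministic, with outputs in $O(d)$.

Put $x_i=R_ig_i^T$. The residual on an edge is
$$r_{ij}=\|R_{ij}-R_i^TR_j\|=\|x_iB_{ij}-x_j\|.$$
If $U$ is one of $S,J,K$, multiplying all frames on the left by $U$ leaves the measurements unchanged. Hence
$$g_i\mapsto Ug_i\ \text{ for all }i\quad\Longrightarrow\quad x_i\mapsto x_iU\ \text{ for all }i. \tag{2}$$

In Instance II we pass to $Y_2=\Gamma\times(\mathbb R/2m\mathbb Z)$. We extend $x$ from $\Gamma\times[0,m]$ so that a shift by $m$ multiplies it on the right by $J$. In both $Y_1$ and $Y_2$, the residuals are then the differences $\|x_i-x_j\|$ between adjacent cells.

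### 4.2 Analysis

#### 4.2.1 Some properties of block averages

Let $s$ be a power of two, with $1\le s\le\ell$ for $Y_1$ and $1\le s\le m/2$ for $Y_2$. The complex is tiled by dyadic $s\times s$ blocks. After enlarging $D$, at most $D$ blocks meet at any corner. The blocks at a corner are connected to one another through shared sides. For $Y_1$ this uses the connected links of $X$.

Write $\langle\cdot\rangle_Q$ for the mean over the cells of a block $Q$. At each corner, let $y_s$ be the average of $\langle x\rangle_Q$ over the blocks meeting there. Extend $y_s$ bilinearly over each block. This gives a continuous matrix-valued function.

A *piece* is a closed triangle of $X$ in $Y_1$, or a closed cylinder over an edge of $X$ in $Y_2$. A set is *singular* if $\det y_s$ vanishes somewhere on it. Let $q_s$ be the number of singular pieces. Finally, put
$$h_i=\max_{j\text{ adjacent to }i}\|x_i-x_j\|,\qquad \kappa=\frac1{4D}.$$

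The next lemma shows that the costs of singularities at different scales add up.

**Lemma 5.** *For every $\tau\ge0$,*
$$\sum_{s:\ 2s\tau\le\kappa}q_s\le C\sum_i(h_i-\tau)_+^2.$$

*Proof:* Call a block $Q$ of side $s$ *rough* if $s\langle h\rangle_Q\ge\kappa$.

Join two cells of $Q$ by moving along a row and then along a column, and average over both cells. This shows that some $x_i$ in $Q$ is within $2s\langle h\rangle_Q$ of $\langle x\rangle_Q$. If $Q$ and $Q'$ share a side, join each cell to its mirror image across that side. This gives
$$\|\langle x\rangle_Q-\langle x\rangle_{Q'}\|\le s\langle h\rangle_Q+s\langle h\rangle_{Q'}.$$

Suppose that no block of side $s$ sharing a corner with $Q$ is rough, including $Q$ itself. The means of all these blocks are then within $2\kappa+2(D-1)\kappa=1/2$ of one orthogonal matrix. On $Q$, the function $y_s$ is a convex combination of these means, so it is invertible. Thus $q_s$ is at most $4D$ times the number of rough blocks of side $s$.

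Let $u_i=(h_i-\tau)_+$, and let $u_i^*$ be the largest mean of $u$ over a dyadic block containing $i$. If $Q$ is rough and $2s\tau\le\kappa$, then $1/s\le2u_i^*/\kappa$ for every $i\in Q$. Count such blocks by giving weight $s^{-2}$ to each of their cells. Their total number is at most
$$\sum_i\ \sum_{s:\ 1/s\le2u_i^*/\kappa}s^{-2}\le\frac{16}{3\kappa^2}\sum_i(u_i^*)^2\le\frac{64}{3\kappa^2}\sum_iu_i^2.$$
The last step is Doob's $L^2$ maximal inequality for the dyadic partitions. ∎

We also need a bound on the range of dependence. Let $\xi_v$ be the collection of frames of the nodes owned by $v$. These $N$ variables are independent.

Consider the graph distance in $X$ from a fixed vertex. Extend it linearly along $\Gamma$, or to $Y_1$ by averaging at midpoints and barycenters and interpolating bilinearly. Its values at adjacent nodes differ by at most $1/\ell$. Therefore $y_s$ on a piece, or $x_v$ in Instance III, depends only on the $\xi_u$ within distance
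$$L=C_0(T/\ell+1)\le C_0\big((\log n)/A+1\big)$$
in $X$, where $C_0$ is absolute. Fix $A\ge320D$ so large that, for large $n$,
$$\text{every ball of radius }2L+2\text{ in }X\text{ meets at most }N^{1/4}\text{ simplices.} \tag{3}$$

#### 4.2.2 Consistent rotations

**Proposition 6.** *There is a constant $\gamma>0$ such that, in Instance I and for large $n$, $\mathbb Eq_s\ge\gamma N$ at every scale $s$. Consequently,*
$$\mathbb EF\ge c\,\delta^2\log(2/\delta).$$

*Proof:* Fix $s$, write $y=y_s$, and suppose that $\mathbb Eq_s<\gamma N$. For cochains, write $\psi\approx\psi'$ if $|\psi+\psi'|\le C\gamma N$, with $C$ depending only on $\alpha$ and $D$. We chain this relation only a bounded number of times. We take $\gamma$ small in terms of $\alpha,D$, and then $n$ large.

**Part 1: a square array of inputs.** Number the vertices of $X$ from $1$ to $N$. Given frames $g$ and $0\le k,l\le N$, form $g^{k,l}$ as follows. First multiply the frames owned by $1,\dots,k$ on the left by $J$. Then do the same for $1,\dots,l$. We have
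$$g^{k,k}=g,\qquad g^{N,k}=Jg^{k,0}.$$
Each $g^{k,l}$ has the same distribution as $g$.

By (3), changing one $\xi_v$ changes $q_s$ by at most $N^{1/4}$. McDiarmid's bounded differences inequality gives
$$\mathbb P(q_s>2\gamma N)\le\exp(-2\gamma^2\sqrt N).$$
By a union bound, we can fix $g$ so that $q_s\le2\gamma N$ for all $(N+1)^2$ inputs in the array. As $X$ is pure, each of these inputs has at most $6\gamma N$ singular edges and at most $6\gamma N$ singular vertices.

**Part 2: two cochains.** Choose a lift $\sigma(M)$ of every invertible matrix $M$, with the convention of Section 2.1. At a nonsingular vertex $v$, define $b(v)\in\mathbb F_2$ by
$$\sigma(y(v)J)=(-1)^{b(v)}\sigma(y(v))\tilde J.$$
Along a nonsingular edge $uv$, lift $y$ continuously, starting at $\sigma(y(u))$. Define $\psi(uv)$ by requiring that this lift ends at $(-1)^{\psi(uv)}\sigma(y(v))$. Set both cochains to zero on singular simplices.

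A nonsingular triangle is simply connected, so $\partial\psi$ vanishes on it.

Now multiply all frames by $J$. By (2), $y$ becomes $yJ$. Since $\tilde J^2=-1$, the value $b(v)$ becomes $b(v)+1$ at every nonsingular vertex. Multiplying a lifted path by $\tilde J$ shows that $\psi(uv)$ becomes $\psi(uv)+b(u)+b(v)$ on every nonsingular edge. Hence
$$\partial\psi^{k,l}\approx0,\qquad \psi^{N,k}\approx\psi^{k,0}+\partial b^{k,0},\qquad b^{N,0}\approx b^{0,0}+\mathbf 1. \tag{4}$$
Neighboring inputs in the array differ in one $\xi_v$. By (3), their cochains $b$ and $\psi$ differ in at most $N^{1/4}\le\gamma N$ places.

**Part 3: potentials.** By (E2), choose cocycles $z^{k,l}\approx\psi^{k,l}$, using the same cocycle for all diagonal entries. Neighboring cocycles are close, so by (E3) they differ by a coboundary. We can therefore write
$$z^{k,l}=z^{0,0}+\partial t^{k,l},$$
where each $t^{k,l}$ is determined up to adding $\mathbf 1$. By (E1), neighboring potentials $t,t'$ satisfy either
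$$|t+t'|\le N/10\qquad\text{or}\qquad|t+t'|\ge9N/10.$$

Choose the constants so that the first alternative holds between $(k,0)$ and $(k+1,0)$, and between $(k,l)$ and $(k,l+1)$. These pairs form a spanning tree of the array. If the first alternative holds on three sides of a unit square, the distance on the fourth side is at most $3N/10$, so it holds there too. By induction on $l$, it holds for all neighbors.

Each $t^{k,k}$ is constant and is within $N/5$ of $t^{k+1,k+1}$. Hence
$$t^{N,N}=t^{0,0}. \tag{5}$$

**Part 4: the contradiction.** Put $w_k=t^{k,0}+t^{N,k}+b^{k,0}$. By (4), $\partial w_k\approx0$. By (E1), $w_k$ is within $N/10$ of a constant. Since $|w_k+w_{k+1}|\le3N/10$, this constant is the same for all $k$. Thus $|w_0+w_N|\le N/5$. But (4) and (5) give
$$w_0+w_N=b^{0,0}+b^{N,0}\approx\mathbf 1,$$
which is impossible for small $\gamma$. This proves the first assertion.

For the second, apply Lemma 5 with $\tau=0$ to the $\log_2(2\ell)$ scales:
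$$|\mathcal E|\,\mathbb EF\ge\mathbb E\sum_ih_i^2\ge cN\log(2\ell).$$
The claim follows because $|\mathcal E|\le CN\ell^2$ and $\ell\asymp1/\delta$. ∎

#### 4.2.3 Inconsistent rotations and reflections

Instance II is used when $\sqrt\eta>\delta$. Let $m$ be the least power of two that is at least $160D/\sqrt\eta$. Our choice of $A$ ensures that $m\le\ell$.

**Proposition 7.** *Let $n$ be large. In Instance II, the minima over $SO(d)$ and $O(d)$ coincide, $F^*\le\eta$, and*
$$\mathbb EF-F^*\ge c\,\delta\sqrt\eta\,\log(2/\sqrt\eta).$$
*In Instance III, $F^*=0$ and $\mathbb EF\ge c\delta$.*

Both parts use the following lemma, which is a classical form of the argument in [6].

**Lemma 8.** *Let $\chi_v\in\{-1,0,1\}$ have mean zero and depend only on the $\xi_u$ within distance $L+1$ of $v$. Call an edge $uv$ of $X$ broken unless $\chi_u=\chi_v\ne0$. For large $n$, the expected number of broken edges is at least $cN$.*

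*Proof:* By (3), $\mathbb E(\sum_v\chi_v)^2\le N^{5/4}$. So $|\sum_v\chi_v|\le N/4$ with probability at least $1/2$. On this event, either at least $N/4$ values vanish, or each sign occurs at least $N/4$ times. The first case gives at least $N/8$ broken edges. The second gives at least $\alpha N/4$, by (E1). ∎

*Proof of Proposition 7:*

**Part 1: subtracting the optimal cost.** The cells of Instance II form rings of length $m$ in the circle direction. Let $\nu(\theta)=2-2\cos\theta$. At level $k$ of every ring, take $x$ to be the rotation through $k\pi/m$ in the first coordinate plane. Each ring edge then costs $2\nu(\pi/m)\le2\pi^2/m^2\le\eta$, and all other edges cost zero. Call the resulting normalized cost $F_0$.

We claim that, with $\tau=20/m$, every output in $O(d)$ satisfies
$$|\mathcal E|(F-F_0)\ge\sum_{(i,j)\in\mathcal E}(r_{ij}-\tau)_+^2\ge\sum_{i\in\mathcal V}(h_i-\tau)_+^2. \tag{6}$$
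In particular, both minima equal $F_0$.

Only the ring edges need an argument. Unroll a ring as $x_0,\dots,x_m=x_0J$, and put $r_k=\|x_k-x_{k+1}\|$. Let $\theta_k$ be the angle between the first columns of $x_k$ and $x_{k+1}$, and let $\theta_k'$ be the angle between their second columns. Then
$$\sum_k\theta_k\ge\pi,\qquad\sum_k\theta'_k\ge\pi,\qquad r_k^2\ge\nu(\theta_k)+\nu(\theta_k'),\qquad\theta_k,\theta_k'\le\frac\pi2r_k.$$

Let $\lambda$ be the tangent line to $\nu$ at $\pi/m$. It satisfies $\lambda(\theta)\le2\pi\theta/m$ for $\theta\ge0$. Also $\lambda\le\nu$ on $[0,\pi]$: use convexity on $[0,\pi/2]$, and $\nu\ge2\ge2\pi^2/m$ on the rest. Hence $r_k^2-\lambda(\theta_k)-\lambda(\theta_k')$ is nonnegative and at least $r_k(r_k-\tau)$. It is therefore at least $(r_k-\tau)_+^2$. Since $\lambda$ is affine and increasing,
$$\sum_k\big(\lambda(\theta_k)+\lambda(\theta_k')\big)\ge2m\,\nu(\pi/m).$$
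Summing over the rings proves (6).

**Part 2: a sign at each vertex.** Fix a scale $s\le1/\sqrt\eta$. For a vertex $v$ of $X$, the path $t\mapsto y_s(v,t)$, $0\le t\le m$, runs from some matrix $M$ to $MJ$. If the path is singular, put $\chi_v=0$. Otherwise its lift from $\tilde M$ ends at $\chi_v\tilde M\tilde J$, which defines $\chi_v=\pm1$. If the cylinder over $uv$ is nonsingular, homotopy lifting gives $\chi_u=\chi_v\ne0$.

We show that $\mathbb E\chi_v=0$. For $d\ge3$, multiply all frames by $K$. This preserves their distribution. By (2), the new lifted path starts at $\tilde M\tilde K$ and ends at
$$\chi_v\tilde M\tilde J\tilde K=-\chi_v(\tilde M\tilde K)\tilde J.$$
So $\chi_v$ changes sign.

For $d=2$, use the reflection $t\mapsto m-t$. It preserves the graph, the owners and the $B_{ij}$. Fix a numbering of the cells, and add an independent fair coin to each $\xi_v$. The coin decides whether the cells owned by $v$ are named by their own numbers or by those of their mirror images. Reversing all coins and reflecting the frames preserves the distribution and gives the same named instance. It therefore replaces $y_s(v,t)$ by $y_s(v,m-t)$. The path is reversed, and $\chi_v$ changes sign because $\tilde J^{-1}=-\tilde J$. This is the only step in which the graph is not known in advance.

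**Part 3: summing the scales.** Lemma 8 gives $\mathbb Eq_s\ge cN$ for every dyadic $s\le1/\sqrt\eta$. All these scales satisfy $2s\tau\le\kappa$. Apply Lemma 5 on $Y_2$, which contains two copies of each node, and then (6):
$$|\mathcal E|(\mathbb EF-F^*)\ge cN\log(2/\sqrt\eta).$$
Since $|\mathcal E|\le CN\ell m\le CN/(\delta\sqrt\eta)$, the bound for Instance II follows.

**Part 4: Instance III.** Put $\chi_v=\det x_v$. It has mean zero by (2) with $U=S$. A broken edge of $X$ contains adjacent nodes $i,j$ with opposite determinants. Then $x_i^Tx_j$ has eigenvalue $-1$, so $r_{ij}\ge2$. Lemma 8 gives $\mathbb EF\ge c/\ell\ge c\delta$. ∎

Propositions 6 and 7 prove the lower bounds in Proposition 3.

**Remark 9.** The outputs $R_i(k)$ of Algorithm 1 in [1] can be much slower than the optimal rate. Take $d\ge3$, a cycle with at least $4k$ nodes, unit weights, a fixed step size $0<\epsilon_1<1/4$, and consistent data with Haar frames in $SO(d)$. The iteration gives
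$$g_i\tilde R_i(k)=\sum_jp_k(i-j)g_j,$$
where $p_k$ is the $k$-step law of a lazy simple random walk.

The entries of $g_j$ are centered and uncorrelated. By the local limit theorem and Lindeberg's theorem, the sums at $i=0$ and $i=\lfloor\sqrt k\rfloor$, multiplied by $k^{1/4}$, converge jointly to a nondegenerate Gaussian pair. Their determinants thus have opposite signs with probability bounded below. In that event some edge between them costs at least $4$. By the symmetry of the cycle, $\mathbb EF=\Omega(k^{-1/2})$. We make no such claim about the other outputs $Q_i(k)$ of that algorithm.

## 5 A matching method

### 5.1 The algorithm

Put $\beta=20\delta$. If $\beta>1/2$, the upper bounds follow from $F\le4d$, so assume that $\beta\le1/2$. Set
$$\omega=\begin{cases}\max\{2\beta,\sqrt\eta\},&H=SO(d),\\1,&H=O(d),\end{cases}\qquad\theta=\frac{2\beta}\omega,\qquad\Lambda=C_1\log\frac2\omega,$$
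where $C_1=C_1(d)$ is large. Note that $2\beta\le\theta\le1$.

---

**Algorithm A.** Blending of local solutions

1. Each node $u$ draws an exponential variable $\zeta_u$ of mean one and a $d\times d$ standard Gaussian matrix $Z_u$, all independent. It truncates $\zeta_u$ at $3\log n$.

2. Define scores and weights by
$$p_u(i)=\zeta_u-\beta\operatorname{dist}(u,i),\qquad w_u(i)=\Big(1-\frac{\max_vp_v(i)-p_u(i)}\theta\Big)_+.$$
For each edge, let $U_{ij}=\{u:w_u(i)+w_u(j)>0\}$. Put $\lambda_{ij}=1$ if $|U_{ij}|=1$, and $\lambda_{ij}=\Lambda$ otherwise.

3. For each $u$, choose matrices $R_i^u\in H$, by a fixed measurable rule, that minimize
$$\sum_{(i,j):\ u\in U_{ij}}a_{ij}\lambda_{ij}(r_{ij}^u)^2,\qquad r_{ij}^u=\|R_i^uR_{ij}-R_j^u\|.$$

4. Output $R_i=\operatorname{Pr}_H(M_i)$, where $M_i=\sum_uw_u(i)Z_uR_i^u$ and $\operatorname{Pr}_H$ is the nearest-point projection onto $H$.

---

The weights $\lambda_{ij}$ account in advance for the loss caused by blending where clusters overlap.

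### 5.2 Analysis

**Proposition 10.** *Under the assumptions of Proposition 3, Algorithm A is a $T$-round method. If $F^*\le\eta$, then*
$$\mathbb EF-F^*\le C\beta\omega\log(2/\omega).$$

We first bound the effect of the projection.

**Lemma 11.** *Let $M,M'$ be jointly centered Gaussian matrices. Suppose that $M=aG$, where $a\ge1$ and $G$ is standard Gaussian, and that $\mathbb E\|M-M'\|^2\le\epsilon^2$. Then*
$$\mathbb E\|\operatorname{Pr}_{SO(d)}M-\operatorname{Pr}_{SO(d)}M'\|^2\le C\epsilon^2\log(2+1/\epsilon).$$

*Proof:* Let $P,P'$ be the two projections. Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $G$, and put $t=\sigma_{d-1}-\sigma_d$.

We have $M=P\Sigma$, where $\Sigma$ is symmetric with eigenvalues $a\sigma_1,\dots,a\sigma_{d-1},\pm a\sigma_d$. Its trace on any two-dimensional subspace is at least $t$. Decomposing $P^TP'$ into plane rotations with angles $\varphi_k$ gives
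$$\langle M,P-P'\rangle\ge t\sum_k(1-\cos\varphi_k)=\frac t4\|P-P'\|^2.$$
Adding $\langle M',P'-P\rangle\ge0$ and using Cauchy–Schwarz yields $\|P-P'\|\le4\|M-M'\|/t$.

Gaussian regression, applied to each entry, gives
$$\mathbb E\big[\|M-M'\|^2\mid G\big]\le\epsilon^2(1+\|G\|^2).$$
The joint density of the singular values is proportional to $e^{-\sum\sigma_k^2/2}\prod_{k<l}(\sigma_k^2-\sigma_l^2)$, which contains the factor $t$. Multiply it by $1+\|G\|^2$ and integrate out the variables other than $t$. The result is at most $Cte^{-t^2/4}$. Since also $\|P-P'\|^2\le4d$,
$$\mathbb E\|P-P'\|^2\le C\int_0^\infty\min\{1,\epsilon^2/t^2\}\,te^{-t^2/4}\,dt\le C\epsilon^2\log(2+1/\epsilon).\qquad∎$$

*Proof of Proposition 10:*

**Part 1: rounds.** The largest score at $i$ is at least $\zeta_i\ge0$. Hence $w_u(i)>0$ implies
$$\operatorname{dist}(u,i)\le(3\log n+1)/\beta\le T/5.$$
Node $i$ needs these nodes $u$, the edges in their local problems, and the sets $U_{jk}$ for those edges. All of this is determined within distance $3T/5+2\le T$.

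Truncation occurs with probability at most $n^{-2}$. Ignoring it changes $\mathbb EF$ by at most $4dn^{-2}\le C\delta^2$, so we ignore it below.

**Part 2: overlaps.** Every $u\in U_{ij}$ has a score at $i$ within $\theta+2\beta\le2\theta$ of the maximum. Condition on the $k$th largest score at $i$ and on which $k-1$ nodes lie above it. By memorylessness, each of their scores exceeds it by more than $2\theta$ with probability at least $e^{-2\theta}$, independently. Thus $\mathbb P(|U_{ij}|\ge k)\le(1-e^{-2\theta})^{k-1}$. As $\theta\le1$,
$$\mathbb E\big[|U_{ij}|\,\mathbf 1_{|U_{ij}|\ge2}\big]\le C\theta. \tag{7}$$

**Part 3: one edge.** Condition on all the $\zeta_u$. This fixes the weights and the local solutions. We claim that
$$\mathbb E_Z\|R_iR_{ij}-R_j\|^2\le\lambda_{ij}\sum_{u\in U_{ij}}\Big((r_{ij}^u)^2+\omega^2\mathbf 1_{|U_{ij}|\ge2}\Big). \tag{8}$$

If $U_{ij}=\{u\}$, then $R_i=\operatorname{Pr}_H(Z_u)R_i^u$ almost surely, and likewise at $j$. So (8) is an equality. If $|U_{ij}|\ge2$ and $H=O(d)$, it holds because $\omega=1$ and $\Lambda\ge4d$.

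In the remaining case, $R_iR_{ij}=\operatorname{Pr}_{SO(d)}(M_iR_{ij})$ almost surely. The entries of $M_iR_{ij}$ are independent Gaussians of variance $\sum_uw_u(i)^2\ge1$. Moreover, $|w_u(i)-w_u(j)|\le2\beta/\theta=\omega$. Therefore
$$\mathbb E_Z\|M_iR_{ij}-M_j\|^2=d\sum_{u\in U_{ij}}\|w_u(i)R_i^uR_{ij}-w_u(j)R_j^u\|^2\le2d^2\sum_{u\in U_{ij}}\big((r_{ij}^u)^2+\omega^2\big).$$
Apply Lemma 11 with $\epsilon^2$ equal to the right-hand side. Since $\epsilon\ge\omega$, this proves (8) for large $C_1$.

**Part 4: summation.** Multiply (8) by $a_{ij}$, sum over the edges, and group the residual terms by $u$. By Step 3, each group can only increase when $R^u$ is replaced by one fixed global minimizer of $F$. Taking expectations and using (7) gives
$$\mathbb EF\le F^*+C\Lambda\theta(F^*+\omega^2).$$
Finally, $F^*\le\eta\le\omega^2$ and $\theta\omega=2\beta$. ∎

We have $\omega\asymp\rho$ for $SO(d)$ and $\omega=1$ for $O(d)$. This completes the proof of Proposition 3.

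**Remark 12.** The logarithm disappears for the simply connected cover of $SO(3)$. Suppose the measurements and outputs are unit quaternions, and residuals are measured in $\mathbb R^4$. The projection $M\mapsto M/|M|$ changes by at most $2|M-M'|/|M|$, and $\mathbb E[(1+|G|^2)/|G|^2]$ is finite in $\mathbb R^4$. The same proof with constant $\Lambda$ then gives excess cost $O(\delta\rho)$.

## 6 Conclusion

For symmetric graphs, fixed dimension and $\log n\le T\le n^{1/3}$, we have determined the optimal worst-case excess cost after $T$ rounds. It is $\delta$ for orthogonal matrices and $\delta\rho\log(2/\rho)$ for rotations. No acceleration, additional memory or nonlinear update can take the methods of [1] beyond these rates.

Algorithm A shows that the lower bounds are sharp in this model, but it uses large messages and solves nonconvex local problems exactly. We leave open whether the same rates can be reached with a bounded number of $d\times d$ matrices per message.
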